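# A Short Proof of the Regret Bound for Coupled Kronecker Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

Coupled Kronecker preconditioners update one factor with gradients whitened by the other. Anonymous (2026) proved that two regularized methods of this kind, one fully and one partially coupled, have regret $\mathcal O(Dmn\,g\sqrt{\tilde rT})$ in online convex optimization. That proof shows, separately for each method, that the Kronecker product dominates the full-matrix Adagrad statistic, and then invokes the analysis of full-matrix Adagrad. We show that *this comparison is unnecessary*. The coupled update already expresses the gradient term of the regret through an increment of the right factor, and completing a square makes that term telescope. The resulting proof treats both methods together, gives explicit constants, and uses no earlier regret bound. It makes no use of the rank of the gradients, and it remains valid when domination fails.

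## 1 Introduction

Adaptive regularization methods multiply each gradient by a preconditioner built from past gradients. For a matrix gradient $G_t\in\mathbb R^{m\times n}$, Shampoo (Gupta et al., 2018) keeps two factors, which accumulate $G_tG_t^\top$ and $G_t^\top G_t$. Coupled methods (Lin et al., 2025) accumulate whitened statistics such as $G_t^\top L_t^{-1}G_t$ instead.

The paper *Adaptive Regularization through Coupled Kronecker Factoring* (Anonymous, 2026), which we call the source paper, proves $\mathcal O(\sqrt T)$ regret for two coupled methods. This is its main result, Theorem 3.4, restated there as Theorem A.18. The proof passes through the $mn\times mn$ inequality

$$L_t\otimes R_t\succeq L_{t-1}\otimes R_{t-1}+g_tg_t^\top,\tag{1}$$

where $g_t$ is the vectorized gradient. Establishing (1) takes a rank-dependent bound on $g_tg_t^\top$ and a separate congruence argument for each method. Using (1) takes a comparison of inverse square roots and the analysis of full-matrix Adagrad.

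Our starting point is that the regret analysis only needs to bound the scalar $\operatorname{tr}(G_t^\top L_t^{-1/2}G_tR_t^{-1/2})$. Replacing $L_t^{-1/2}$ by the larger matrix $\operatorname{tr}(L_t^{1/2})L_t^{-1}$ produces $G_t^\top L_t^{-1}G_t$, which is the statistic that the right factor accumulates. The outer product $g_tg_t^\top$ never has to be formed. This observation gives:

- A **direct regret bound** under one condition on the factors, which both methods satisfy by inspection (Theorem 3.1).
- The **main theorem of the source paper**, including its eigenvalue, trace and regret claims, with explicit constants (Theorem 3.2).
- A **bound without the rank factor**, for parameter choices under which (1) is false (Section 3.5).

### 1.1 Preliminaries

**Notation.** For matrices, $\|\cdot\|$ is the operator norm, $\preceq$ is the Loewner order and $\dagger$ is the pseudoinverse. For $P\succeq0$ we write $\|x\|_P^2=x^\top Px$. The row-major vectorizations of $G_t,W_t$ are $g_t,w_t$.

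**Kronecker products.** For $A,B\succeq0$, the matrix $A\otimes B$ represents the map $G\mapsto AGB$. Its trace is $\operatorname{tr}(A)\operatorname{tr}(B)$, and it is Loewner monotone in each factor.

**Loewner order.** If $Z\succeq0$, then $Z\preceq\operatorname{tr}(Z)I$, and $X\preceq Y$ implies $\operatorname{tr}(XZ)\le\operatorname{tr}(YZ)$. If $0\preceq X\preceq Y$, then $X^{1/2}\preceq Y^{1/2}$. If moreover $X\succ0$, then $Y^{-1}\preceq X^{-1}$. These are textbook facts (Bhatia, 1997).

## 2 Related Work

**Adaptive regularization.** Telescoping squared distances in a changing norm is standard (Zinkevich, 2003; McMahan & Streeter, 2010; Duchi et al., 2011). Inequality (6) below is the tangent inequality for the concave function $X\mapsto\operatorname{tr}X^{1/2}$, which Duchi et al. (2011) use for rank-one increments. We claim neither that inequality nor its elementary proof as new.

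**Analysis by domination.** Gupta et al. (2018) analyze Shampoo by comparison with full-matrix Adagrad. Mei et al. (2023) show that whitened increments give such a comparison up to a dimension factor. The source paper follows this route, and its proof is the only earlier one we know for the theorem considered here. The algorithms, the shrinkage coefficient and the eigenvalue argument in Section 3.4 are due to that paper. Our contribution is the direct passage from the updates to the regret.

**Analysis through the factors.** Xie et al. (2025), building on Gupta et al. (2017), and An et al. (2025) bound the regret of one-sided Shampoo by the trace of its own factor. Jiang et al. (2026) give a bound for uncoupled two-sided Shampoo in terms of norms of its factors, with no explicit rank multiplier. Theorem 3.1 is in the same spirit, but its factors are coupled and the right factor may shrink. For a projected variant of KL-Shampoo, Sun & Wei (2026) prove a nonconvex stationarity guarantee rather than a regret bound.

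## 3 Regret Analysis via the Kronecker Factors

### 3.1 Online convex optimization

In round $t$ the learner plays $W_t$ and observes a subgradient $G_t$ of a convex loss $f_t$ at $W_t$. The comparator $W^*$ lies in a compact convex set $\mathcal W$ of Frobenius diameter $D$, and the regret is

$$\mathcal R(T)=\sum_{t=1}^T\big(f_t(W_t)-f_t(W^*)\big).$$

Given factors $L_t,R_t$, put

$$P_t=L_t^{1/2}\otimes R_t^{1/2},\qquad \Phi_t=\operatorname{tr}P_t=\operatorname{tr}(L_t^{1/2})\operatorname{tr}(R_t^{1/2}).$$

The update is $W_{t+1}=W_t-\eta L_t^{-1/2}G_tR_t^{-1/2}$, that is, $w_{t+1}=w_t-\eta P_t^\dagger g_t$. The partially coupled $R_t$ can be singular, in which case $R_t^{-1/2}$ means $(R_t^{1/2})^\dagger$.

The source paper takes these iterates to lie in $\mathcal W$. One can also enforce this by projecting onto $\mathcal W$ in the seminorm $\|\cdot\|_{P_t}$, which does not increase the distance to $w^*$. Under either convention, $x_t=w_t-w^*$ satisfies

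$$\|x_t\|_2\le D,\qquad \|x_{t+1}\|_{P_t}\le\|x_t-\eta P_t^\dagger g_t\|_{P_t}.\tag{2}$$

We use nothing else about the iterates.

### 3.2 A regret bound for coupled factors

**Theorem 3.1 (Regret bound from the coupling condition).** *Let $L_0,R_0\succeq0$ and $\alpha,\eta>0$. Suppose that for each $t\ge1$ we have $L_t\succ0$ and, for some $\gamma_t\ge0$,*

$$L_{t-1}\preceq\gamma_tL_t,\qquad \gamma_tR_{t-1}+\alpha\,G_t^\top L_t^{-1}G_t\preceq R_t.\tag{3}$$

*Then*

$$\mathcal R(T)\le\Big(\frac{D^2}{2\eta}+\frac{\eta}{\alpha}\Big)\Phi_T.$$

*Proof.* Fix $t$ and write $A=L_t^{1/2}$, $B=R_t^{1/2}$, $C=(\gamma_tR_{t-1})^{1/2}$ and $G=G_t$.

**Step 1 (monotonicity).** Taking square roots in (3) gives $L_{t-1}^{1/2}\preceq\sqrt{\gamma_t}A$ and $C\preceq B$. Hence

$$P_{t-1}\preceq A\otimes C\preceq A\otimes B=P_t.\tag{4}$$

**Step 2 (gradient term).** The second condition in (3) reads

$$C^2+\alpha\,G^\top A^{-2}G\preceq B^2.\tag{5}$$

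In particular $C$ and $G$ vanish on $\ker B$, so $CB^\dagger B=C$ and $P_tP_t^\dagger g_t=g_t$. Expanding a square gives

$$0\le\operatorname{tr}\big((B-C)B^\dagger(B-C)\big)=2\operatorname{tr}(B-C)-\operatorname{tr}\big((B^2-C^2)B^\dagger\big).\tag{6}$$

Now apply, in order, $A^{-1}\preceq\operatorname{tr}(A)A^{-2}$, (5), (6) and (4):

$$\begin{aligned}
\alpha\,g_t^\top P_t^\dagger g_t=\alpha\operatorname{tr}(G^\top A^{-1}GB^\dagger)
&\le\operatorname{tr}(A)\operatorname{tr}(\alpha\,G^\top A^{-2}GB^\dagger)\\
&\le\operatorname{tr}(A)\operatorname{tr}\big((B^2-C^2)B^\dagger\big)\\
&\le2\operatorname{tr}(A)\operatorname{tr}(B-C)\\
&\le2(\Phi_t-\Phi_{t-1}).
\end{aligned}\tag{7}$$

**Step 3 (telescoping).** Convexity gives $f_t(W_t)-f_t(W^*)\le g_t^\top x_t$. Squaring the second inequality in (2) therefore yields

$$2\eta\big(f_t(W_t)-f_t(W^*)\big)\le\|x_t\|_{P_{t-1}}^2-\|x_{t+1}\|_{P_t}^2+x_t^\top(P_t-P_{t-1})x_t+\eta^2g_t^\top P_t^\dagger g_t.\tag{8}$$

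By (4), $P_t-P_{t-1}$ is positive semidefinite with trace $\Phi_t-\Phi_{t-1}$. Together with (7), this bounds the last two terms by $(D^2+2\eta^2/\alpha)(\Phi_t-\Phi_{t-1})$. Sum over $t$ and use $\|x_1\|_{P_0}^2\le D^2\Phi_0$. □

### 3.3 Fully and partially coupled preconditioners

We state the two methods with a free weight $\alpha>0$. The source paper takes $\alpha=\tilde r:=\max_t\operatorname{rank}(G_t)$.

**(a) Fully coupled.** For $c>0$ and $L_0,R_0\succ0$,

$$L_t=L_{t-1}+\alpha\,G_tR_{t-1}^{-1}G_t^\top+\frac c{\sqrt t}I_m,\qquad R_t=R_{t-1}+\alpha\,G_t^\top L_{t-1}^{-1}G_t+\frac c{\sqrt t}I_n.$$

Here $L_{t-1}\preceq L_t$, so $L_t^{-1}\preceq L_{t-1}^{-1}$ and (3) holds with $\gamma_t=1$.

**(b) Partially coupled.** For $\rho>0$, starting from $L_0=0$ and $R_0=0$ as in the source paper,

$$L_t=L_{t-1}+G_tG_t^\top+\rho I_m,\qquad R_t=\gamma_tR_{t-1}+\alpha\,G_t^\top L_t^{-1}G_t,\qquad \gamma_t=\|L_t^{-1/2}L_{t-1}L_t^{-1/2}\|.$$

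Here $\gamma_t$ is the least scalar with $L_{t-1}\preceq\gamma_tL_t$, so (3) holds by definition.

### 3.4 Factor growth and $\mathcal O(\sqrt T)$ regret

**Theorem 3.2 (Anonymous, 2026, Theorems 3.4 and A.18, with explicit constants).** *Assume $G_tG_t^\top\preceq g^2I_m$ for all $t$. Let $\alpha\ge1$ and $\eta=D/\sqrt2$. Both methods satisfy*

$$\mathcal R(T)\le\sqrt2\,D\,\Phi_T=\sqrt2\,D\operatorname{tr}(L_T^{1/2})\operatorname{tr}(R_T^{1/2}).$$

**(a) Fully coupled.** *Let $K=\max\{\|L_0\|+\alpha g^2\|R_0^{-1}\|,\ \|R_0\|+\alpha g^2\|L_0^{-1}\|\}$. Then*

$$\|L_T\|,\ \|R_T\|\le K+2\big(c+\alpha g^2/c\big)\sqrt T,$$

*and $c=g\sqrt\alpha$ gives $\Phi_T\le mn\big(K+4g\sqrt{\alpha T}\big)$.*

**(b) Partially coupled.** *Let $M=\alpha g^2(g^2+\rho)/\rho^2$. Then*

$$\|L_T\|\le(g^2+\rho)T,\qquad\|R_T\|\le M,$$

*and $\rho=g^2$ gives $\Phi_T\le2mn\,g\sqrt{\alpha T}$.*

*In particular, with $\alpha=\tilde r$ and these choices of $c$ and $\rho$, both methods have $\Phi_T=\mathcal O(mn\,g\sqrt{\tilde rT})$ and $\mathcal R(T)=\mathcal O(Dmn\,g\sqrt{\tilde rT})$.*

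The constant $K$ is the initialization term that the source paper writes as $\mathcal O(1)$. If $c=g\sqrt\alpha$ and both factors start at $cI$, then $K=2c$, and $\Phi_T\le6mn\,g\sqrt{\alpha T}$ for every $T\ge1$.

*Proof.* The regret bound follows from Theorem 3.1. Since $\Phi_T\le mn\sqrt{\|L_T\|\,\|R_T\|}$, it remains to bound the two norms.

**Case (a).** The regularization alone gives $L_t,R_t\succeq c\sqrt t\,I$. So for $t\ge2$ each gradient increment has norm at most $\alpha g^2/(c\sqrt{t-1})$. The initial factor and its first gradient increment together have norm at most $K$. Add all the increments, using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$.

**Case (b).** Summing the updates gives $\rho tI\preceq L_t\preceq(g^2+\rho)tI$. With $\theta_t=\rho/((g^2+\rho)t)$, it follows that

$$L_{t-1}\preceq L_t-\rho I\preceq(1-\theta_t)L_t.$$

Thus $\gamma_t\le1-\theta_t$, and

$$\|R_t\|\le(1-\theta_t)\|R_{t-1}\|+\frac{\alpha g^2}{\rho t}=(1-\theta_t)\|R_{t-1}\|+\theta_tM.$$

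Induction from $R_0=0$ gives $\|R_t\|\le M$. □

### 3.5 Comparison with the proof by domination

The proof of the main theorem is now complete. The table lists what it replaces. The source paper's divergence results are omitted, since they motivate its algorithms and are not needed for its rate.

| Ingredient in the source paper | Here |
|---|---|
| Rank inequality for $g_tg_t^\top$, proved by SVD (Lemma A.4) | Not needed |
| Two congruence arguments for (1), with their regularized versions (Lemmas A.12, A.13, A.16, A.19) | Condition (3), read off the updates |
| Domination of $\sum_sg_sg_s^\top$ and comparison of inverse roots (Lemmas A.7, A.10; Theorem A.9) | Not needed |
| Full-matrix Adagrad bound, quoted without proof (Lemma 3.1) | The computation (6)–(7) |
| Regret decomposition and factor growth (Lemmas A.6, A.17, A.20) | Retained and proved above |

**Full-matrix Adagrad is a consequence.** Take $m=1$, $L_t=1$, $\gamma_t=\alpha=1$ and $R_t=\sum_{s\le t}g_sg_s^\top$. Theorem 3.1 with $\eta=D/\sqrt2$ then gives the bound $\sqrt2D\operatorname{tr}(R_T^{1/2})$ that the source paper takes as an input.

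**Condition (3) does not imply domination.** Run method (b) with $m=n$, $\rho=g^2$ and $G_t=gI_n$. Then $L_t=2g^2tI$, $\gamma_t=1-1/t$ and $R_t=\frac\alpha2I$, so $L_t\otimes R_t=\alpha g^2tI$. But $\sum_{s\le t}g_sg_s^\top$ has the eigenvalue $ng^2t$. Hence (1) fails for every $\alpha<n$, while Theorem 3.1 still applies.

**The rank factor can be dropped.** The weight $\tilde r$ serves to secure (1). Theorem 3.2 also allows $\alpha=1$, which gives regret $\mathcal O(Dmn\,g\sqrt T)$ for both methods, whatever the ranks of the gradients. In method (b), changing $\alpha$ only rescales $R_t$, so this improvement amounts to a larger step size.

## 4 Conclusion

The regret of a coupled Kronecker preconditioner can be read from its right-factor update. That update bounds the gradient term by the increase of $\operatorname{tr}(L_t^{1/2})\operatorname{tr}(R_t^{1/2})$, and the same increase pays for the change of norm. The $\mathcal O(\sqrt T)$ rate for both methods then follows from elementary growth estimates, with no comparison to full-matrix Adagrad.
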